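# The Information-Critical Phase of $\mathbb Z_q$ Toric Codes at Large $q$, from a Clean-to-Nishimori Map for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations and replica estimates indicate that the $\mathbb Z_q$ toric code under clock (von Mises) noise has an intermediate phase in which its logical information is only partly lost. We prove that this phase exists for all sufficiently large $q$, on square tori of even side, and compute how much information it holds. At every noise temperature $T$, the coherent information equals twice the hashing rate of one noisy qudit, up to an absolute constant. In the window $q^{-2}\ll T\ll1$ the difference tends to zero, uniformly in the system size, and the Markov length is infinite. The two thresholds are of order $1$ and $q^{-2}$, so they satisfy the Gilbert–Varshamov entropy relation up to a bounded error. The main tool is a decoder for Gaussian noise on an arbitrary lattice whose error is distributed exactly as a disorder-free Gibbs measure. For every family of CSS lattice codes with a nontrivial threshold under continuous Gaussian noise, this construction places the threshold amplitude within a factor of two of the clean critical point. For the same families it proves the Gilbert–Varshamov relation to within $0.39$ nats.

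---

The optimal threshold of a stabilizer code is a critical point of a disordered spin model on its Nishimori line [1]. Most of what is known about such points comes from simulation. Mukherjee and Trebst [2] found that a simple local rule turns the critical couplings of *clean* models into accurate threshold estimates. Their main example is the $\mathbb Z_q$ toric code in which each qudit is shifted by $n$ with probability

$$p_T(n)\propto \exp[\cos(2\pi n/q)/T].$$

For $q\ge5$ the rule returns two thresholds $T_2<T_1$. They enclose the information-critical phase observed by Vijay and Lee [3]. They also nearly satisfy the Gilbert–Varshamov (GV) relation $H_q(T_1)+H_q(T_2)=\ln q$, where $H_q(T)$ is the entropy of $p_T$. The rule is an ansatz, and Ref. [2] closes by suggesting that an intrinsic link between clean and Nishimori models lies behind it.

Here we prove a link of this kind and use it to derive the phase diagram. Consider any CSS lattice code under continuous Gaussian noise of amplitude $\sigma$. The entropy $S(\sigma)$ of the logical error given the syndrome is a quenched free-energy difference. If $F(\sigma)$ is the same difference without disorder, then

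$$F(\sigma)\le S(\sigma)\le F(2\sigma).\tag{1}$$

The decoder behind Eq. (1) also controls the discrete noise $p_T$. Take the toric code on an $L\times L$ torus with $L\ge4$ even, and independent $X$ and $Z$ errors at temperatures $T_X$ and $T_Z$. We show that its coherent information is

$$I_c=2\big[\ln q-H_q(T_X)-H_q(T_Z)\big]+\mathcal E .\tag{2}$$

The error $\mathcal E$ is bounded by an absolute constant. It tends to zero, uniformly in $L$, when both temperatures satisfy $T\to0$ and $q^2T\to\infty$. In that regime an arbitrarily large toric code retains the same coherent information as two unprotected qudits. Table I lists the three resulting regimes.

**Table I. Proven regimes of one error sector** (Theorem 2). Here $S_L$ is the entropy of the logical error given the syndrome, $L$ is even, and $c,C$ are absolute constants. The middle range is nonempty for large $q$.

| Temperature | Logical entropy | Phase |
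|---|---|---|
| $T\le c/q^2$ | $S_L\to0$ | decodable |
| $C/q^2\le T\le c$ | $1\le S_L\le2\ln q-1$ | information-critical, infinite Markov length |
| $T\ge C$ | $S_L\to2\ln q$ | sector fully randomized |

*Clean and disordered models.—* The intermediate phase of the clean clock model at large $q$ was established by Fröhlich and Spencer [4], whose expansion we use in the form given by Kharash and Peled [5]. Garban and Sepúlveda [6] applied that expansion to a different inference problem, recovering a free field from its values modulo a period. On the Nishimori line, long-range order for continuous symmetries is known in dimension three and higher [7,8].

The evidence for the information-critical phase has been Monte Carlo data and a spin-wave ansatz [3]. To our knowledge no proof was available for any $q$. Entropy relations of GV type come from a replica duality ansatz [9], recently extended to self-dual CSS codes [10]. Recent correlation inequalities order the replicated models at integer replica number at least two, but leave the quenched limit open [11]. The results below concern the quenched problem itself.

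Entropies are in nats, and $h$ denotes differential entropy. The letters $c,C$ denote positive absolute constants that may change between lines.

*Decoding setting.—* A lattice code is a pair of full-rank lattices $\mathcal L_0\subset\mathcal L\subset\mathbb R^N$, of index $M$. The error is a centered Gaussian vector $g$ with covariance $\sigma^2I$. The decoder sees the syndrome $g \bmod\mathcal L$ and must find the class $g\bmod\mathcal L_0$. Put

$$Z_\sigma(y)=\sum_{v\in\mathcal L_0}e^{-|y+v|^2/2\sigma^2}.$$

The mean posterior entropy and its clean counterpart are

$$S(\sigma)=\mathbb E\ln\sum_{t\in\mathcal L/\mathcal L_0}\frac{Z_\sigma(g+t)}{Z_\sigma(g)},\qquad F(\sigma)=\ln\sum_{t\in\mathcal L/\mathcal L_0}\frac{Z_\sigma(t)}{Z_\sigma(0)}.\tag{3}$$

Write $S^\vee$ and $F^\vee$ for the same quantities of the dual pair $\mathcal L^*\subset\mathcal L_0^*$. The two pairs are the $X$ and $Z$ sectors of a CSS Gottesman–Kitaev–Preskill code [12].

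**Theorem 1.** *For every lattice code and every $\sigma>0$, Eq. (1) holds, and*

$$S(\sigma)+S^\vee\Big(\frac1{8\pi\sigma}\Big)\le\ln M\le S(\sigma)+S^\vee\Big(\frac1{4\pi\sigma}\Big).\tag{4}$$

The new parts are the upper bound in (1) and the left inequality in (4), which is a reverse uncertainty relation. Without stabilizers, formally $\mathcal L_0=\{0\}$, the upper bound is the familiar Bhattacharyya bound [13]. Here it survives division by the extensive factor $Z_{2\sigma}(0)$. The other two inequalities are of known type [14–16], and we derive them along the way.

*Two-replica decoder.—* For a full-rank lattice $\Gamma$ in a Euclidean space, let $D_{\Gamma,\sigma}$ be the law on $\Gamma$ with weights $e^{-|v|^2/2\sigma^2}$. This is the clean Gibbs measure. Adding half of a clean configuration to the noise turns the quenched problem into an exact two-replica problem.

**Lemma 1.** *Let $g\sim N(0,\sigma^2I)$, and let $v\sim D_{\Gamma,2\sigma}$ be independent of $g$.*

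*(a) The class $y$ of $g+v/2$ modulo $\Gamma$ has density proportional to $\big(\sum_{z\in y}e^{-|z|^2/4\sigma^2}\big)^2$.*

*(b) From $g\bmod\Gamma$ and independent randomness one can produce $\hat g$ such that $\hat g-g$ has law exactly $D_{\Gamma,2\sigma}$.*

*Proof.* Put $z=g+v/2$ and $z'=g-v/2$. Both lie in the class $y$, and

$$\frac{|g|^2}{2\sigma^2}+\frac{|v|^2}{8\sigma^2}=\frac{|z|^2+|z'|^2}{4\sigma^2}.$$

Lebesgue measure in $g$ times counting measure in $v$ becomes Lebesgue measure in $y$ times counting measure in $z,z'\in y$. This proves (a). It also shows that, given $y$, the points $z$ and $z'$ are independent, each with weights $e^{-|\cdot|^2/4\sigma^2}$ on $y$.

The decoder draws $v$ itself and so knows $y$. It draws a further point $z''\in y$ with these weights and outputs $\hat g=z''-v/2$. Then $\hat g-g=z''-z$ has the law of $z'-z=-v$. ∎

This change of variables is the one behind the inequalities of Ginibre [17] and of Regev and Stephens-Davidowitz [18]. We use it as a step that a decoder can carry out.

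To prove the upper bound in (1), let $f$ be the density of $g\bmod\mathcal L_0$, and set

$$A(t)=\int_{\mathbb R^N/\mathcal L_0}\sqrt{f(y)f(y+t)}\,dy .$$

By Cauchy–Schwarz, convolving $f$ with a probability measure can only increase $A(t)$. Lemma 1(a) with $\Gamma=\mathcal L_0$, followed by a Gaussian integral, gives

$$A(t)\le\frac{\int Z_{\sqrt2\sigma}(y)Z_{\sqrt2\sigma}(y+t)\,dy}{\int Z_{\sqrt2\sigma}(y)^2\,dy}=\frac{Z_{2\sigma}(t)}{Z_{2\sigma}(0)}.\tag{5}$$

Every probability vector $P$ satisfies $H(P)\le\ln\big(\sum_t\sqrt{P(t)}\big)^2$. Apply this to the posterior $P$ and use Jensen's inequality:

$$S(\sigma)\le\ln\mathbb E\Big(\sum_t\sqrt{P(t)}\Big)^2=\ln\sum_tA(t)\le F(2\sigma).$$

The factor $2$ cannot be lowered. For $2\mathbb Z\subset\mathbb Z$ and $\sigma\to0$, one has $\ln S\sim-1/8\sigma^2$ and $\ln F\sim-1/2\sigma^2$.

*Duality.—* The next lemma is a form of channel duality [15] that covers both continuous and discrete noise. Let $G$ be $\mathbb R^N$ or $\mathbb Z_q^N$, with characters $\omega(k,z)=e^{2\pi ik\cdot z}$ or $e^{2\pi ik\cdot z/q}$, respectively. Let $\mathcal L_0\subset\mathcal L$ be full-rank lattices or subgroups. A star denotes the annihilator, and a hat the unitary Fourier transform. Fix representatives for the syndromes $x\in G/\mathcal L$ and $y\in G/\mathcal L_0^*$.

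**Lemma 2.** *Let $\psi\in L^2(G)$ be a unit vector, of Schwartz class if $G=\mathbb R^N$. There are a joint law of $(x,y)$ and unit vectors $\Phi=\Phi_{x,y}\in\ell^2(\mathcal L/\mathcal L_0)$ with the following properties.*

- *If $t$ is drawn from $|\Phi|^2$, then $x+t$ has law $|\psi|^2$ modulo $\mathcal L_0$.*
- *If $t^*\in\mathcal L_0^*/\mathcal L^*$ is drawn from $|\hat\Phi|^2$, then $y+t^*$ has law $|\hat\psi|^2$ modulo $\mathcal L^*$.*

*Proof.* Define

$$\Psi_{x,y}(t)=\sum_{z\in x+t+\mathcal L_0}\psi(z)\,\overline{\omega(y,z)}.$$

Give $(x,y)$ density proportional to $\sum_t|\Psi_{x,y}(t)|^2$, and let $\Phi$ be $\Psi$ normalized. By Parseval's identity, averaging $|\Psi(t)|^2$ over $y$ gives $\sum_{z\in x+t+\mathcal L_0}|\psi(z)|^2$. This is the first claim.

By Poisson summation, $\hat\Psi(t^*)$ equals $\sum_{k\in\mathcal L^*}\hat\psi(y+t^*+k)\,\omega(k,x)$, up to a phase and a fixed factor. Averaging its squared modulus over $x$ gives the second claim. ∎

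Let $S$ be the logical entropy for noise $|\psi|^2$, and let $S^\vee$ be that of the dual pair for noise $|\hat\psi|^2$. Conditioning on the other syndrome can only lower these entropies. The finite entropic uncertainty relation $H(|\Phi|^2)+H(|\hat\Phi|^2)\ge\ln M$ [19] therefore gives

$$S\ge\mathbb E H(|\Phi|^2),\qquad S^\vee\ge\mathbb E H(|\hat\Phi|^2),\qquad S+S^\vee\ge\ln M.\tag{6}$$

Taking $\psi\propto e^{-|z|^2/4\sigma^2}$ proves the right inequality in (4). Poisson summation gives the clean duality $F(\sigma)+F^\vee(1/2\pi\sigma)=\ln M$. Using the upper bound in (1), we conclude

$$S(\sigma)\ge\ln M-S^\vee(1/4\pi\sigma)\ge\ln M-F^\vee(1/2\pi\sigma)=F(\sigma),$$

$$S(\sigma)+S^\vee(1/8\pi\sigma)\le F(2\sigma)+F^\vee(1/4\pi\sigma)=\ln M.$$

This completes the proof of Theorem 1. ∎

*Gilbert–Varshamov relation.—* For a sequence of lattice codes define

$$\sigma_{\rm dec}=\sup\{\sigma:S(\sigma)\to0\},\qquad \sigma_{\rm clean}=\sup\{\sigma:F(\sigma)\to0\},$$

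$$\sigma^\vee_{\rm loss}=\inf\{\sigma:\ln M-S^\vee(\sigma)\to0\}.$$

Since all logical entropies lie in $[0,\ln M]$, Theorem 1 has the following immediate consequence.

**Corollary.** *If $0<\sigma_{\rm dec}<\infty$, then*

$$\tfrac12\sigma_{\rm clean}\le\sigma_{\rm dec}\le\sigma_{\rm clean},\qquad \frac1{8\pi}\le\sigma_{\rm dec}\,\sigma^\vee_{\rm loss}\le\frac1{4\pi}.$$

To put this in entropic form, take a $\mathbb Z_q$ CSS code with $X$ stabilizers $\mathcal C_0$ and undetectable $X$ errors $\mathcal C$. Its lattices are $q^{-1/2}(\mathcal C_0+q\mathbb Z^N)\subset q^{-1/2}(\mathcal C+q\mathbb Z^N)$. In units of the spacing $q^{-1/2}$, the noise on one qudit has entropy $h_q(\sigma)=\frac12\ln(2\pi eq\sigma^2)$. The corollary becomes

$$-0.39<\ln\frac e4\le h_q(\sigma_{\rm dec})+h_q(\sigma^\vee_{\rm loss})-\ln q\le\ln\frac e2<0.31 .\tag{7}$$

For Gaussian noise, the approximate GV relation thus follows from clean duality, as anticipated in Ref. [2]. It requires no assumption on rate, locality or dimension.

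*$\mathbb Z_q$ toric codes.—* Let $E$ be the set of edges of the $L\times L$ torus, oriented along the axes. The error $n\in\mathbb Z_q^E$ has independent entries with a symmetric law $p$. Its syndrome $dn$ lists the oriented sums around the plaquettes. Its logical coordinates are $\ell_i(n)=\langle n,\gamma_i\rangle$, where $\gamma_i$ is the indicator of a straight loop in direction $i=1,2$.

Put $S_L(p)=H(\ell(n)\mid dn)$, and write $S_L$ or $S_L(T)$ when $p=p_T$. The coherent information is $I_c=2\ln q-S_L(T_X)-S_L(T_Z)$ [3, Eq. (36)]. Taking limits through even $L$, define

$$T_2=\sup\{T:S_L\to0\},\qquad T_1=\inf\{T:S_L\to2\ln q\}.$$

For $x\in\mathbb Z_q^2$, let $|x\rangle$ be the uniform superposition of all configurations with zero syndrome and logical coordinates $x$. Let $\rho_x$ be this state after the $X$ errors. We consider partitions of the qudits into $\mathsf A,\mathsf B,\mathsf C$, where $\mathsf A$ is a single qudit and $\mathsf A\cup\mathsf B$ lies in a square of $(L-1)\times(L-1)$ plaquettes.

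**Theorem 2.** *There are absolute constants $c,C,q_0$ such that the following hold for $q\ge2$ and even $L\ge4$.*

*(a) For all $T>0$, $|S_L(T)-2H_q(T)|\le C$.*

*(b) If $T\to0$ and $q^2T\to\infty$, then $S_L(T)-2H_q(T)\to0$, uniformly in $L$.*

*(c) Fix $q,T$ and let $L\to\infty$. Then $S_L\to0$ if $T\le c/q^2$, and $S_L\to2\ln q$ if $T\ge C$.*

*(d) If $C/q^2\le T\le c$, then $1\le S_L\le2\ln q-1$. Moreover, $I(\mathsf A:\mathsf C\mid\mathsf B)_{\rho_0}\ge1/(20L^2)$ for every partition as above.*

*(e) If $q\ge q_0$, then $T_1$ and $q^2T_2$ lie in $[c,C]$, and $|H_q(T_1)+H_q(T_2)-\ln q|\le C$.*

Parts (a) and (b) give Eq. (2). In part (d) the buffer $\mathsf B$ may have width of order $L$. The conditional mutual information therefore cannot decay exponentially in that width, even with a polynomial prefactor. So the Markov length [20] is infinite, which is the defining property of an information-critical phase [3].

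We describe noise laws by their Fourier coefficients $\varphi(k)=\sum_np(n)\cos(2\pi kn/q)$. Say that a symmetric law has *width* $s$ if

$$\varphi(k)\ge e^{-8\pi^2s^2k^2}\quad\text{for all }k\in\mathbb Z.\tag{8}$$

Call a sequence of such laws *asymptotically Gaussian* if $s\to0$, $qs\to\infty$, and

$$\frac{1-\varphi(k)}{1-e^{-2\pi^2s^2k^2}}\to1\quad\text{for all integer sequences $k\ge1$ with $ks$ bounded.}\tag{9}$$

Let $\xi_e\in[-\frac12,\frac12]$ represent $n_e/q$ modulo $1$, with a fair random sign when $n_e=q/2$. Since $1-\cos2\pi\xi\ge8\xi^2$ on this interval, width $s$ implies

$$\mathbb E\,\xi_e^2\le\pi^2s^2.\tag{10}$$

**Proposition 3.** *Let $p$ have width $s$, and let $L\ge4$ be even. There is an estimate $\hat\ell$, computed from the syndrome and independent randomness, whose residual errors $R_i\equiv\ell_i-\hat\ell_i$, taken in $(-q/2,q/2]$, satisfy*

$$\mathbb P\big(|R_i|>x(1+qs)\big)\le Cx^{-c}\qquad(x\ge1).$$

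*Along any asymptotically Gaussian sequence, with arbitrary even sizes $L\ge4$, $R_i/(qs)$ converges in law to $N(0,1)$.*

Appendix B proves this by applying Lemma 1 to the vortices of the error. The required fact about the clean vortex gas is in Appendix A. The following lemma converts the proposition into entropy bounds.

**Lemma 4.** *Suppose a real random variable $X$ has a density and $\mathbb P(|X|>x)\le Cx^{-c}$ for $x\ge1$. Then $h(X)$ is bounded above in terms of $c,C$. If a sequence of such variables converges in law to $N(0,1)$, then $\limsup h(X)\le\frac12\ln2\pi e$.*

*Proof.* Use $h(X)\le-\mathbb E\ln f(X)$, where $f$ mixes the standard Gaussian and Cauchy densities with weights $1-\eta$ and $\eta$. The function $-\ln f$ is continuous and grows logarithmically, so $-\ln f(X)$ is uniformly integrable. In the Gaussian case its mean tends to a limit at most $\frac12\ln2\pi e-\ln(1-\eta)$. Let $\eta\to0$. ∎

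We have $S_L(p)=H(R\mid dn,\hat\ell)\le H(R_1)+H(R_2)$. Also $H(R_i)=h(R_i+U)$ for an independent $U$ uniform on $[-\frac12,\frac12]$. Lemma 4 gives

$$S_L(p)\le H(R)\le\begin{cases}2\ln(1+qs)+C&\text{always},\\ 2\ln\big(qs\sqrt{2\pi e}\big)+o(1)&\text{in the asymptotically Gaussian case.}\end{cases}\tag{11}$$

Now apply Lemma 2 with $\mathcal L=\ker d$, with $\mathcal L_0$ the gradients, and with $\psi=\bigotimes_e\sqrt p$. The dual pair consists of the plaquette boundaries inside the divergence-free flows, which is the same code on the dual lattice. Its noise has the symmetric law $p^\vee=|\widehat{\sqrt p}|^2$. Hence (6) gives

$$S_L(p)+S_L(p^\vee)\ge2\ln q.\tag{12}$$

Appendix C shows that $p_T$ and $p_T^\vee$ have respective widths

$$s=\frac{\sqrt T}{2\pi},\qquad s^\vee=\frac1{4\pi qs}.\tag{13}$$

It also shows that, when $T\to0$ and $q^2T\to\infty$, both laws are asymptotically Gaussian and $H_q(T)=\ln(qs\sqrt{2\pi e})+o(1)$.

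*The three phases.—* Apply (11) to both laws and use (12). This gives

$$2\ln q-2\ln\Big(1+\frac1{4\pi s}\Big)-C\le S_L\le2\ln(1+qs)+C.$$

Together with $0\le S_L\le2\ln q$, it follows that

$$S_L=2\ln\operatorname{median}\{1,qs,q\}+O(1).\tag{14}$$

The same bounds hold for $2H_q(T)$, by (10), Lemma 4 and $H(p)+H(p^\vee)\ge\ln q$. This proves (a) and the first claim of (d).

Part (c) uses standard cluster counting [1,21]. Let $\hat n$ have smallest support among the errors with syndrome $dn$. View the support of $n-\hat n$ as a set of dual edges. The restriction of $n-\hat n$ to each connected component has zero syndrome.

If $\ell(\hat n)\ne\ell(n)$, some component $K$ carries a nonzero logical coordinate. It meets $L$ disjoint parallel loops, so $|K|\ge L$. Replacing $\hat n$ by $n$ on $K$ preserves the syndrome. By minimality, $n$ is therefore nonzero on at least half of $K$.

There are at most $2L^2C^m$ connected sets of $m$ dual edges, and (10) gives $1-p(0)\le(\pi qs)^2$. The failure probability is thus at most

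$$2L^2\sum_{m\ge L}(2C\pi qs)^m .$$

For $qs\le c$ this tends to zero, and Fano's inequality gives $S_L\to0$. For $T\ge C$ the same argument applies to $p^\vee$, because $qs^\vee=1/(2\sqrt T)$. Equation (12) then gives $S_L\to2\ln q$, which proves (c).

For large $q$, Eq. (14) shows that $S_L\to0$ requires $qs\le C$, and that $S_L\to2\ln q$ requires $s\ge c$. With (c), this locates $T_1$ and $T_2$. The analogue of (14) for $H_q$ then gives $H_q(T_2)=O(1)$ and $H_q(T_1)=\ln q+O(1)$. This proves (e).

*Why the hashing rate?—* The decoder of Appendix B removes the contribution of the vortices. What remains is the error summed along a loop and averaged over its $L$ translates. This average has exactly the variance of a single physical error. To prove (b), we must show that no more can be removed.

Take any sequence with $T\to0$ and $q^2T\to\infty$, and arbitrary even $L\ge4$. The upper bound is (11). For the lower bound we need the sharp continuous uncertainty relation [22]:

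$$h(|f|^2)+h(|\hat f|^2)\ge2\ln(e/2)\tag{15}$$

for unit vectors $f\in L^2(\mathbb R^2)$ for which both entropies are finite.

Let $\Phi\in\ell^2(\mathbb Z_q^2)$ be the random vector of Lemma 2. Proposition 3 for $p^\vee$ gives an estimate $\hat t^*$ of $t^*$, computed from $y$ and independent randomness, with residual $R^\vee$. Put $\Phi'(t)=\Phi(t)e^{-2\pi i\hat t^*\cdot t/q}$. Then $|\Phi'|=|\Phi|$, and $\mathbb E|\widehat{\Phi'}|^2$ is the law of $R^\vee$.

Choose $z_0$ uniformly and independently in $\{0,\dots,q-1\}^2$. Define $f(z)=\Phi'(\lfloor z\rfloor)$ on the square $z_0+[0,q)^2$, and $f=0$ elsewhere. This step function is a unit vector with finite entropies, and $h(|f|^2)=H(|\Phi|^2)$. Let $\Pi=(\Pi_1,\Pi_2)$ have density $\mathbb E|\hat f|^2$. Equations (6) and (15), with concavity and subadditivity of entropy, give

$$S_L\ge2\ln(e/2)-h(\Pi_1)-h(\Pi_2).\tag{16}$$

The characteristic function of $\Pi_i$ is the mean autocorrelation of $f$ in direction $i$. It is linear between consecutive integers. At integers $k$, averaging over $z_0$ gives

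$$\mathbb E\,e^{2\pi ik\Pi_i}=\Big(1-\frac{|k|}q\Big)_+\mathbb E\,e^{2\pi ikR_i^\vee/q}.\tag{17}$$

Since $s^\vee\to0$ and $qs^\vee\to\infty$, Proposition 3 and Lévy's continuity theorem show that $\Pi_i/s^\vee$ converges in law to $N(0,1)$.

Proposition 3 also bounds a fractional moment of $R_i^\vee/(qs^\vee)$. Hence $|1-\mathbb E e^{2\pi ik\Pi_i}|\le C(|k|s^\vee)^c$ at all integers $k$, for some $c<1$. Since $k^c$ is concave, linear interpolation extends this bound to real $k$. The truncation inequality for characteristic functions then gives $\mathbb P(|\Pi_i|>xs^\vee)\le Cx^{-c}$.

Lemma 4 now yields $h(\Pi_i)\le\ln(s^\vee\sqrt{2\pi e})+o(1)$. Inserting this and (13) into (16), we obtain

$$S_L\ge2\ln\big(qs\sqrt{2\pi e}\big)-o(1).$$

This matches (11) and proves (b). It also shows that the residual error is asymptotically independent of the syndrome and the estimate:

$$I(R;\,dn,\hat\ell)=H(R)-S_L\to0.\tag{18}$$

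*Markov length.—* It remains to prove the second claim of (d). Let $v$ be uniform in $\ker d$ and independent of $n$. Put $X=\ell(v)$ and $Y=v+n$. Write $Y_{-e}$ for $Y$ without the edge $e$, and define

$$\iota=I(X;Y)-I(X;Y_{-e}).$$

By lattice symmetry, $\iota$ does not depend on $e$.

Let $\bar\rho$ be the average of the states $\rho_x$, and let $\mathcal H(\mathsf Q)$ be the Holevo quantity of this ensemble on a region $\mathsf Q$. The states are related by products of single-qudit shifts. So $\mathcal H(\mathsf Q)$ is the entropy of $\bar\rho$ on $\mathsf Q$ minus that of $\rho_0$. The shifts can be chosen to avoid $\mathsf{AB}$, so $\mathcal H(\mathsf{AB})=\mathcal H(\mathsf B)=0$. Strong subadditivity for $\bar\rho$ gives

$$I(\mathsf A:\mathsf C\mid\mathsf B)_{\rho_0}\ge\mathcal H(\mathsf{ABC})-\mathcal H(\mathsf{BC}).$$

Each shifted code state is the uniform superposition over a coset of $\mathcal L_0$. The ensemble is therefore classical, and $\mathcal H(\mathsf{ABC})=I(X;Y)$. Applying a uniformly random shift to $\mathsf A=\{e\}$ changes this quantity to $I(X;Y_{-e})$. Discarding $\mathsf A$ afterwards can only lower it. Hence

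$$I(\mathsf A:\mathsf C\mid\mathsf B)_{\rho_0}\ge\iota.\tag{19}$$

For a character $\chi$ of $\mathbb Z_q^2$, define

$$W=\overline{\chi(X)}\,\mathbb E[\chi(X)\mid Y],\qquad W_e=\overline{\chi(X)}\,\mathbb E[\chi(X)\mid Y_{-e}].$$

Adding a codeword to $v$ changes neither quantity. So $W$ is a function of $n$, and $W_e$ is a function of the entries of $n$ other than $n_e$. Moreover,

$$\mathbb EW=\mathbb E|W|^2=u,\qquad u:=\mathbb E\big|\mathbb E[\chi(\ell(n))\mid dn]\big|^2.$$

Pinsker's inequality gives $\mathbb E|W-W_e|^2\le2\iota$. The Efron–Stein inequality over the $2L^2$ edges then gives

$$u-u^2\le4L^2\iota.\tag{20}$$

Choose $\chi(t)=e^{2\pi ikt_1/q}$ with $k=\lfloor T^{-1/2}\rfloor$. Along any sequence as in (b), Proposition 3 gives $\mathbb E\chi(R)\to e^{-1/2}$. By (18) and Pinsker's inequality, $\mathbb E[\chi(R)\mid dn,\hat\ell]$ tends to the same limit in probability. Its modulus equals $|\mathbb E[\chi(\ell)\mid dn]|$, so $u\to1/e$.

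Since $e^{-1}-e^{-2}>1/5$, we have $u-u^2\ge1/5$ for all even $L\ge4$ once $C/q^2\le T\le c$. Equations (19) and (20) complete the proof of Theorem 2. ∎

*Discussion.—* The hashing condition becomes asymptotically exact at one point of the phase diagram. For $T_X=T_Z=T$, parts (a) and (b) show that every zero of $I_c$ lies at

$$T=(1+o(1))\,\frac{2\pi}{eq}\qquad(q\to\infty),$$

uniformly in even $L\ge4$. This is the solution of $2H_q(T)=\ln q$ to leading order, and it lies inside the information-critical phase.

Several questions remain. We have not computed $q_0$, and the argument does not reach the expected value $5$. We determine $T_1$ and $q^2T_2$ only up to constant factors, so the numerical values predicted in Ref. [2] are neither confirmed nor excluded. The Markov-length bound is proved only at a constant-factor distance from the thresholds. The explicit constants in (1) and (7) are proved only for continuous Gaussian noise.

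## Appendix A: Clean vortex gas

Regard $d$ as a real linear map on $\mathbb R^E$. Let $V$ be the image of its adjoint $d^*$, let $P$ be the orthogonal projection onto $V$, and put $\Gamma=P\mathbb Z^E$. The map $w\mapsto Q=dw$ identifies $\Gamma$ with the integer charge configurations on the plaquettes that have total charge zero. Also $|w|^2=\langle Q,(dd^*)^{-1}Q\rangle$, where $dd^*$ is the graph Laplacian of the torus $\Lambda$ of plaquettes. Thus $D_{\Gamma,2\sigma}$ is the clean Coulomb gas.

Fix a direction $i$ and write $\gamma=\gamma_i$. Let $\bar\gamma$ be the average of the $L$ translates of $\gamma$. It equals $1/L$ on $L^2$ edges, so $|\bar\gamma|=1$. Put $a=\gamma-\bar\gamma$. Then $2\pi a=d^*\tau$, where $\tau_j=\pm2\pi y_j/L$ and $y_j\in\{0,\dots,L-1\}$ counts the rows of plaquettes from $\gamma$. In particular $a\in V$.

**Lemma 5.** *There is an absolute $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, even $L\ge4$ and $w\sim D_{\Gamma,2\sigma}$,*

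$$1-\mathbb E\cos2\pi\langle w,a\rangle\le Ce^{-c/\sigma^2}.$$

*Proof.* Let $\mu$ be the Gaussian free field on $\Lambda$ at inverse temperature $\beta=4\sigma^2$, with its value at one site uniform in $[-\pi,\pi)$. For real $\tau$ set

$$\mathcal Z_K(\tau)=\int\prod_{j\in\Lambda}\sum_{|k|\le K}e^{ik(\phi_j+\tau_j)}\,d\mu(\phi).$$

Expand the product and integrate. Only neutral configurations $Q$ survive, with weights $e^{-|w|^2/2\beta}$. Hence $\mathcal Z_K(\tau)/\mathcal Z_K(0)\to\mathbb E\cos\langle Q,\tau\rangle$ as $K\to\infty$.

We use the Fröhlich–Spencer expansion [4] as stated in [5, Theorem 1.6], for periodic boundary conditions and site weights whose Fourier coefficients are bounded by one. It provides absolute constants $\beta_0,c_1>0$ such that, for $\beta<\beta_0$, all $K$ and all even $L$,

$$\mathcal Z_K(\tau)=\sum_{\mathcal N}c_{\mathcal N}\int\prod_{\varrho\in\mathcal N}\big[1+z_\varrho\cos(\langle\phi,\bar\varrho\rangle+\langle\tau,\varrho\rangle)\big]\,d\mu\quad\text{for every }\tau.\tag{A1}$$

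The sum is finite and $c_{\mathcal N}>0$. Each $\mathcal N$ is a finite family of nonzero integer-valued functions on $\Lambda$. The real numbers $z_\varrho$ and real functions $\bar\varrho$ may depend on $\mathcal N$. None of these data depend on $\tau$. Writing $r(\varrho)$ for the diameter of the support, every family has three properties.

1. Each $\varrho$ has total charge zero, so $r(\varrho)\ge1$.
2. $|z_\varrho|\le\exp\big[-\frac{c_1}\beta\big(|\varrho|^2+\log_2(r(\varrho)+1)\big)\big]$.
3. To each $\varrho$ is attached an open graph-distance ball of radius $2r(\varrho)$. For each $k\ge1$, the balls with $2^k-1\le r(\varrho)\le2^{k+1}-2$ are pairwise disjoint.

Now take the $\tau$ defined above. By neutrality and integrality, $\langle\tau,\varrho\rangle$ is congruent modulo $2\pi$ to a number $\theta_\varrho$ with

$$|\theta_\varrho|\le\frac{2\pi r(\varrho)}L\sum_j|\varrho_j|\le\frac{2\pi r(\varrho)}L|\varrho|^2.$$

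Since $r(\varrho)\le L$, each ball contains at least $r(\varrho)^2$ sites. Property 3 gives $\sum r(\varrho)^2\le L^2$ within each class $k$. For small $\beta$, property 2 therefore gives

$$\sum_{\varrho\in\mathcal N}|z_\varrho|\theta_\varrho^2\le4\pi^2\sup_{t\ge1}\big(t^2e^{-c_1t/\beta}\big)\sum_{k\ge1}e^{-c_1k/\beta}\le Ce^{-c_1/\beta}.\tag{A2}$$

We may assume $|z_\varrho|\le\frac12$. Then $G_\varrho(t)=\ln(1+z_\varrho\cos t)$ is even and $|G_\varrho''|\le6|z_\varrho|$. Normalize one term of (A1) at $\tau=0$ to a probability measure $\nu$. This measure is invariant under $\phi\mapsto-\phi$. So, with $t=\langle\phi,\bar\varrho\rangle$,

$$\mathbb E_\nu[G_\varrho(t+\theta_\varrho)-G_\varrho(t)]=\tfrac12\mathbb E_\nu[G_\varrho(t+\theta_\varrho)+G_\varrho(t-\theta_\varrho)-2G_\varrho(t)]\ge-3|z_\varrho|\theta_\varrho^2 .$$

By Jensen's inequality and (A2), each term of (A1) is at least $\exp(-Ce^{-c_1/\beta})$ times its value at $\tau=0$. Sum the terms and let $K\to\infty$. The lemma follows because $\langle Q,\tau\rangle=2\pi\langle w,a\rangle$. ∎

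## Appendix B: Decoding discrete noise

We prove Proposition 3, keeping the notation of Appendix A. Write $\|t\|$ for the distance from $t$ to the nearest integer.

The decoder draws $\tilde\xi$ from the conditional law of $\xi$ given $dn$. It outputs the integer nearest to $q\langle\tilde\xi,a\rangle$, modulo $q$. With $\Delta=\langle\xi-\tilde\xi,a\rangle$, its residual satisfies

$$R_i/q\equiv\langle\xi,\bar\gamma\rangle+\Delta+\epsilon\pmod1,\qquad|\epsilon|\le1/2q.\tag{B1}$$

The first term has mean zero and, by (10), variance at most $\pi^2s^2$. To control $\Delta$, we test it at many frequencies $k$, as in phase estimation [23].

### Reduction to Gaussian noise

For an integer $k\ge1$ and $\sigma\le\sigma_0$, call $(k,\sigma)$ *admissible* if the series

$$\kappa(t)=\sum_{j\in\mathbb Z}\frac{e^{-2\pi^2\sigma^2j^2}}{\varphi(jk)}\,e^{2\pi ijt}\tag{B2}$$

converges absolutely and is nonnegative. We claim that then

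$$\mathbb E\|k\Delta\|^2\le Ce^{-c/\sigma^2}+C\,\mathbb E\big[(k\xi_e)^2\,\mathbf 1\{|k\xi_e|\ge\tfrac14\}\big].\tag{B3}$$

Draw independent variables $\zeta_e$ with density $\kappa$ on $[-\frac12,\frac12]$. Comparing Fourier coefficients shows that $k\xi_e+\zeta_e$ has law $N(0,\sigma^2)$ modulo $1$. For the analysis, draw $g_e$ from the Gaussian conditional law given this residue, independently for each edge. Then $g\sim N(0,\sigma^2I)$, and $m=g-k\xi-\zeta$ has independent, symmetric, integer entries.

If $m_e\ne0$, then $|g_e-k\xi_e|\ge|m_e|/2$. So $|g_e|$ or $|k\xi_e|$ is at least $|m_e|/4$, and

$$m_e^2\le16g_e^2\,\mathbf 1\{|g_e|\ge\tfrac14\}+16(k\xi_e)^2\,\mathbf 1\{|k\xi_e|\ge\tfrac14\}.\tag{B4}$$

The syndrome and $\zeta$ determine $dg$ modulo $1$, and hence $Pg$ modulo $\Gamma$. Lemma 1(b), applied in $V$, produces $\hat g=Pg+w$ with $w\sim D_{\Gamma,2\sigma}$. Put $\Theta=\langle\hat g-\zeta,a\rangle$. Since $a\in V$ and $\langle m,\gamma\rangle$ is an integer,

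$$\Theta-k\langle\xi,a\rangle\equiv\langle w,a\rangle-\langle m,\bar\gamma\rangle\pmod1 .$$

Lemma 5 bounds $\mathbb E\|\langle w,a\rangle\|^2$, and (B4) bounds $\mathbb E\langle m,\bar\gamma\rangle^2=\mathbb Em_e^2$. Thus $\mathbb E\|\Theta-k\langle\xi,a\rangle\|^2$ obeys a bound of the form (B3).

Finally, $\Theta$ is computed from the syndrome and independent randomness. So $(\tilde\xi,\Theta)$ has the same law as $(\xi,\Theta)$, and the triangle inequality proves (B3).

### Tail bound

Suppose $\delta=ks$ is below a small absolute constant, and choose $\sigma^{-2}=\ln(1/\delta)$. Then $\sigma\le\sigma_0$ and $8\delta^2\le\sigma^2$. By (8), the function $\kappa$ differs from the density of $N(0,\sigma^2)$ modulo $1$ by at most

$$\sum_j8\pi^2\delta^2j^2e^{-\pi^2\sigma^2j^2}\le C\delta^2\ln^{3/2}(1/\delta).$$

That density is at least $e^{-1/8\sigma^2}=\delta^{1/8}$, so $(k,\sigma)$ is admissible. Equations (B3) and (10) give

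$$\mathbb E\|k\Delta\|^2\le C(ks)^c.$$

After enlarging $C$, this holds for all $k\ge1$.

If $\|\Delta\|>xs$, some power of two $k\ge1$ satisfies $\frac14<k\|\Delta\|\le\frac12$. For this $k$ we have $\|k\Delta\|>\frac14$ and $ks<1/2x$. A union bound gives

$$\mathbb P(\|\Delta\|>xs)\le16\sum_{j\ge0:\ 2^js<1/2x}C(2^js)^c\le Cx^{-c}.\tag{B5}$$

With (B1) and Chebyshev's inequality, this proves the first claim of Proposition 3.

### Gaussian limit

Assume now that the sequence is asymptotically Gaussian. For fixed $t>0$,

$$\mathbb E\cos(2\pi t\xi_e/s)=\varphi(\lfloor t/s\rfloor)+O(s)\to e^{-2\pi^2t^2},$$

so $\xi_e/s$ converges in law to $N(0,1)$. The nonnegative variables $(1-\cos2\pi\xi_e)/s^2$ also converge in law. By (9) with $k=1$, their means converge to the mean of the limit, so they are uniformly integrable. They dominate $8\xi_e^2/s^2$.

We can therefore couple the variables $\xi_e/s$, independently for each edge, to standard Gaussians with mean-square error $o(1)$. The coupling errors are centered and $|\bar\gamma|=1$. So $\langle\xi,\bar\gamma\rangle/s$ converges in law to $N(0,1)$, whatever the sizes $L$.

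It remains to show that $\|\Delta\|/s\to0$ in probability. Fix a small $\delta>0$, and take $k=\lfloor\delta/s\rfloor$ and $\sigma=3\delta$. By (8), the coefficients in (B2) are at most $e^{-10\pi^2\delta^2j^2}$. By (9), they converge to $e^{-16\pi^2\delta^2j^2}$. Hence $\kappa$ converges uniformly to a strictly positive density, and $(k,\sigma)$ is eventually admissible.

Equation (B3) and uniform integrability give $\limsup\mathbb E\|k\Delta\|^2\le Ce^{-c/\delta^2}$. Fix $\eta>0$. Once $s\le\delta/2$, the event $\eta s<\|\Delta\|\le s/2\delta$ implies $\|k\Delta\|=k\|\Delta\|\ge\eta\delta/2$. Together with (B5), this gives

$$\limsup\mathbb P(\|\Delta\|>\eta s)\le C\delta^c+C(\eta\delta)^{-2}e^{-c/\delta^2}.$$

Let $\delta\to0$. Since $s\to0$ and $qs\to\infty$, Eq. (B1) now shows that $R_i/(qs)$ converges in law to $N(0,1)$. ∎

## Appendix C: Von Mises noise

### Widths

Let $\theta=2\pi\xi_e$ under $p_T$. This law is the limit as $\lambda\to\infty$ of the circle measure with density proportional to $\exp(T^{-1}\cos\theta+\lambda\cos q\theta)$. By Ginibre's inequality [17], the mean of $\cos k\theta$ is nondecreasing in $\lambda\ge0$. Hence $\varphi(k)\ge I_k/I_0$, where the modified Bessel functions are evaluated at $1/T$.

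For $k\ge1$, the standard recurrence and $I_{k+1}\le I_k$ give

$$I_{k-1}=I_{k+1}+2kTI_k\le(1+2kT)I_k.$$

Therefore $\varphi(k)\ge e^{-Tk(k+1)}\ge e^{-2Tk^2}=e^{-8\pi^2s^2k^2}$.

For the dual law, put $\alpha=2\pi k/q$ and

$$U=\frac{\cos(\theta+\alpha)-\cos\theta}{2T}=-\frac{\sin(\alpha/2)\sin(\theta+\alpha/2)}T.$$

Parseval's identity gives $\varphi^\vee(k)=\sum_n\sqrt{p(n)p(n+k)}=\mathbb Ee^U$. By Jensen's inequality,

$$\ln\varphi^\vee(k)\ge-\frac{(1-\cos\alpha)\varphi(1)}{2T}\ge-\frac{\alpha^2}{4T}=-4\pi^2(s^\vee)^2k^2.$$

This proves (13).

### Gaussian regime

Let $T\to0$ and $q^2T\to\infty$. The variable $G=\theta/\sqrt T$ lies on a grid whose mesh tends to zero. Its weights $e^{-(1-\cos\theta)/T}$ converge locally uniformly to $e^{-G^2/2}$ and are bounded by $e^{-2G^2/\pi^2}$. So $G$ converges in law to $N(0,1)$, with uniformly bounded exponential moments. The same Riemann sums give

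$$H_q(T)=\ln\sum_ne^{-[1-\cos(2\pi n/q)]/T}+\frac{\mathbb E(1-\cos\theta)}T=\ln\big(qs\sqrt{2\pi}\big)+\tfrac12+o(1).$$

To check (9) for $p_T$, put $b=k\sqrt T=2\pi ks$, and pass to a subsequence on which $b$ converges, possibly to zero. We have $(1-\varphi(k))/b^2=\mathbb E(1-\cos bG)/b^2$, and the integrand is at most $G^2/2$. By uniform integrability, this has the same positive limit as $(1-e^{-b^2/2})/b^2$.

For $p_T^\vee$, put $b=\alpha/\sqrt T=4\pi ks^\vee$, and again let $b$ converge. Since $\mathbb Ee^{2U}=1$,

$$1-\varphi^\vee(k)=\tfrac12\mathbb E(e^U-1)^2.$$

Here $U/b=-(G+b/2)/2+o(1)$ locally uniformly in $G$, and $|U|\le b(|G|+b/2)/2$. The exponential moments of $G$ allow passage to the limit. Thus $(1-\varphi^\vee(k))/b^2$ has the same positive limit as $(1-e^{-b^2/8})/b^2$, which is (9) for $p_T^\vee$. ∎
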